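# The attainable accuracy of density estimates averaged over subsamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Albers and Schaafsma [1] improve a density estimate by averaging it over subsamples of size $m$. We determine, up to constant factors, the smallest maximal mean integrated squared error of any average over $B\ge\lfloor n/m\rfloor$ such subsamples. The density is bounded and lies in a Besov ball with index $p<2$ that is compact in $L_2$. The estimates being averaged may be signed and may depend on the class.

For densities of bounded variation on $[0,1]$, the best U-statistic of order $m$ has error of order $n^{-2/3}+(nm)^{-1/2}$. The classical inferiority of linear estimates thus extends to all polynomial estimates of degree $o(n^{1/3})$, and no further. For bounded monotone densities the critical degree is $n^{1/6}$.

## 1 Introduction

A kernel estimate is an average over single observations, and it is natural to try averages over subsamples instead. Albers and Schaafsma [1, 2] found that this improves the estimate of De Bruin *et al.* [9]. In [1] they consider the mean $\bar f_{n,m}$ over $k=\lfloor n/m\rfloor$ disjoint subsamples of size $m$, and the mean $f_{n,m}$ over all subsamples, which is a U-statistic. They single out $m=\sqrt n$, expect symmetrization to improve the rate, and leave the comparison of mean integrated squared errors to numerical work. The same devices are known as divide and conquer [19] and subagging [6].

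We ask what these devices can achieve when the estimate computed on each subsample may be chosen freely. U-statistics of order $m$ include all polynomials of degree $m$ in the empirical measure, so this also asks how nonlinear a good density estimate has to be.

The two extremes are classical. On Besov balls with $p<2$, which allow spatially inhomogeneous smoothness, linear estimates ($m=1$) miss the rate that unrestricted estimates ($m=n$) attain. See Nemirovski *et al.* [16] and Donoho and Johnstone [12] for regression, and Donoho *et al.* [13] for densities.

Sections 2 and 3 give the order of the minimax risk for every $m$ and every number $B\ge k$ of subsamples, without logarithmic gaps. The densities are bounded, $0<p<2$, and the ratio $\sigma$ of smoothness to dimension exceeds $1/p-1/2$. Section 4 makes the result explicit. The best U-statistic of order $m$ has risk of order

$$n^{-\frac{2\sigma}{2\sigma+1}}+n^{-\frac{\alpha}{1+\alpha}}\,m^{-\frac{2-p}{1+\alpha}},\qquad \alpha=\max\Big\{p\sigma,\ 2\sigma+1-\frac2p\Big\}.$$

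The first term is the unrestricted minimax rate. With $m_*=n^{\min(\sigma,1/p)/(2\sigma+1)}$, this rate can be attained with $B$ subsamples if and only if

$$m\gtrsim m_*\qquad\text{and}\qquad 1+\log B\gtrsim m_*\log(1+k/m_*).$$

Thus $m=\sqrt n$ suffices on all these classes if every subsample is used, whereas disjoint subsamples fail as soon as $k\to\infty$. Subagging of estimates with polynomially bounded second moments needs $m\gtrsim n/\log n$. Section 5 treats monotone densities. Section 6 determines, for $p=2$, how much a rate-optimal U-statistic can gain from a correct initial guess.

We know of no earlier determination of these rates for intermediate $m$. The closest work concerns quadratic estimates of a quadratic functional [7], low-degree polynomials in Bayesian planted models [17], averages of isotonic estimates [3], and lower bounds for the trade-off between bias and variance [10]. Our lower bounds combine the Bhattacharyya variance bound with a weighted Bernstein inequality. Our upper bounds estimate an approximating polynomial without bias, an idea taken from work on nonsmooth functionals [8, 15].

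The lower bounds concern averages of density estimates. They do not cover a nonlinear function of an average, such as the estimate $f_n^{(m)}$ of [1], which inverts an averaged quantile function.

## 2 The lower bound for $R(n,m,B)$

Let $X_1,\dots,X_n$ be independent with density $f$ on $[0,1]^d$. Fix an orthonormal basis of $L_2$ consisting of the constant 1 and periodized, bounded, compactly supported wavelets. Levels are labelled by $N=2^{jd}$, $j\ge0$. The $(2^d-1)N$ wavelets $\phi_{N,i}$ of a level satisfy

$$\|\phi_{N,i}\|_1\le CN^{-1/2},\qquad \sum_i|\phi_{N,i}|\le CN^{1/2}.\tag{1}$$

Given $L>0$ and $M>1$, let $\mathcal F$ consist of the densities $f\le M$ whose coefficients $\theta_{N,i}=\int f\phi_{N,i}$ satisfy, at every level,

$$\sum_i|\theta_{N,i}|^p\le L^pN^{-\delta},\qquad \delta=p\sigma+\frac p2-1 .\tag{2}$$

For sufficiently regular wavelets, (2) describes a ball of the Besov space $B^{d\sigma}_{p,\infty}$. In Sections 2–4 we assume $0<p<2$ and $\delta>0$. The constants $c$, $C$, and those implicit in $\asymp$ and $\gtrsim$, depend only on the class and the basis unless stated otherwise. By (1) and (2), for some $C_0\ge1$,

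$$|\theta_{N,i}|\le C_0A_N,\qquad A_N=\min\{N^{-1/2},N^{-\delta/p}\}.$$

Let $1\le m\le n$ and $B\ge k=\lfloor n/m\rfloor$. We consider estimates

$$\hat f=\sum_{b=1}^B h_b(X_i:i\in S_b),\qquad |S_b|\le m,\tag{3}$$

with arbitrary measurable $L_2$-valued $h_b$. The $S_b$ and $h_b$ may be drawn at random, independently of the data. Let $R(n,m,B)$ be the infimum of $\sup_{\mathcal F}\mathbf E\|\hat f-f\|_2^2$ over these estimates.

The answer involves an effective degree. Put $\beta=1+\log(B/k)$. For $A>0$ let $\tilde D(A)$ be the positive solution $D$ of

$$D\log\Big(1+\frac{D}{mA^2}\Big)=\beta,\tag{4}$$

and put $D(A)=\min\{m,\max\{1,\tilde D(A)\}\}$. Both $D(A)$ and $A/D(A)$ are nondecreasing. For the latter, substitute $D=tA$ in (4): the left side then increases in both $t$ and $A$.

For real $N\ge1$ put $\lambda_N=\max\{n^{-1/2},A_N/D(A_N)\}$, which is continuous and nonincreasing. Let $N_0$ be the unique solution of

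$$N^{1+\delta}=n\lambda_N^{2-p},\tag{5}$$

and write $A_0$, $\lambda_0$ for the values at $N_0$. With $N_*=n^{1/(2\sigma+1)}$ we have $N_*^{1+\delta}=n^{p/2}$ and $N_*\le N_0\le n$.

We shall prove $R(n,m,B)\ge cN_0/n$ by way of three lemmas about a single coefficient. Let $f_0\ge\frac12$ be a density and $\phi$ a bounded function with $\int\phi=0$ and $\int\phi^2=1$. Let $T$ be a real statistic of the form (3), not randomized. Write $\mathbf E_t$ for expectation under $f_0+t\phi$, and $\operatorname{mse}(t)=\mathbf E_t(T-t)^2$.

**Lemma 2.1** *If $\mathbf E_0T^2<\infty$, then $\mathbf E_tT=\sum_{j=0}^m g_jt^j$, where*

$$g_1^2\le 2n\operatorname{Var}_0T,\qquad g_j^2\le 2^jB\binom mj\operatorname{Var}_0T\quad(j\ge1).$$

**Proof.** For $I\subset\{1,\dots,n\}$ put $u_I=\prod_{i\in I}(\phi/f_0)(X_i)$. Expanding the likelihood ratio gives $g_j=\sum_{|I|=j}\mathbf E_0Tu_I$.

Suppose that $I$ is contained in no $S_b$. Let $T^{I'}$ be $T$ with the observations indexed by $I'$ replaced by those of an independent second sample. Then $\sum_{I'\subset I}(-1)^{|I'|}T^{I'}=0$, because each $h_b$ ignores some index of $I$. Since $\mathbf E_0T^{I'}u_I=0$ for nonempty $I'\subset I$, we get $\mathbf E_0Tu_I=0$.

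Hence $g_j$ has at most $B\binom mj$ nonzero terms, and $g_1$ has at most $n$. The $u_I$ are orthogonal and $\mathbf E_0u_I^2\le2^{|I|}$. The inequalities of Bessel and Cauchy–Schwarz finish the proof. □

Let $\xi$ have density $\frac32(1+|x|)^{-4}$ on the line, so that $\mathbf E\xi^2=1$.

**Lemma 2.2** *For $a>0$, $J\ge1$ and every real polynomial $P$ of degree at most $J$,*

$$P'(0)^2\le C\frac{J^2}{a^2}\,\mathbf E P\big(a\sin(\xi/J)\big)^2,\qquad P'(0)^2\le C\frac{J^4}{a^2}\,\mathbf E P\big(a\sin^2(\xi/J)\big)^2 .$$

**Proof.** Let $Q(x)$ be $P(a\sin(x/J))$ or $P(a\sin^2(x/J))$. It is a finite combination of exponentials $e^{i\omega x}$ with $|\omega|\le2$. So $Q=Q*\chi$ for a fixed Schwartz function $\chi$ whose Fourier transform equals 1 on $[-2,2]$. Differentiation and Cauchy–Schwarz give $Q'(0)^2+Q''(0)^2\le C\,\mathbf EQ(\xi)^2$. In the first case $Q'(0)=aP'(0)/J$, and in the second $Q''(0)=2aP'(0)/J^2$. □

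**Lemma 2.3** *Let $f_0+t\phi$ be a density for $|t|\le A$, and put $\lambda=A/D(A)$. There is a probability measure $\nu$ on $[-A,A]$, depending only on $A,m,\beta$, such that $\int t^2d\nu\le\lambda^2$ and, for every $T$ as above,*

$$n\operatorname{mse}(0)+\lambda^{-2}\int\operatorname{mse}(t)\,d\nu(t)\ge c .$$

**Proof.** We may assume that $\eta^2=n\operatorname{mse}(0)$ is finite. Write $D=D(A)$. We first find $a\le A$ and an integer $J\ge1$ with

$$\frac{\lambda}{16}\le\frac aJ\le\lambda,\qquad \sum_{j>J}|g_j|a^j\le2\eta\lambda .\tag{6}$$

If $D=m$, take $a=A$ and $J=m$. Otherwise put $x=D/(mA^2)$, so that $D\log(1+x)\ge\beta$. Take

$$y=\min(1,x),\qquad J=\lceil yD\rceil,\qquad a=yA/8 .$$

Since $D\ge1$ and $Dx\ge\beta\ge1$, we have $yD\ge1$, and the first part of (6) holds.

Put $\rho=2ema^2/J$, so that $4\rho\le ey/(8x)$. If $x\ge1$, then $4\rho\le1/(1+x)$ and $J\ge D$. If $x<1$, then $4\rho\le1/e$ and $J\ge\beta$. In both cases $(4\rho)^J\le e^{-\beta}$. Lemma 2.1, with $B\le e^\beta n/m$ and $j!\ge(j/e)^{j-1}$, gives $g_j^2\le2\eta^2e^\beta(2em/j)^{j-1}$. Therefore

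$$\sum_{j>J}|g_j|a^j\le\sqrt2\,\eta a\,e^{\beta/2}\sum_{j>J}\rho^{(j-1)/2}\le2\sqrt2\,\eta a\,2^{-J}\le\frac{2\eta a}{J},$$

which completes (6).

Let $\nu$ be the law of $a\sin(\xi/J)$, and put $P(t)=\sum_{j\le J}g_jt^j-t$. By (6), $P(t)^2\le2\operatorname{mse}(t)+8\eta^2\lambda^2$ on $[-a,a]$. Since $P'(0)=g_1-1$, Lemmas 2.1 and 2.2 give

$$1\le2g_1^2+2P'(0)^2\le C\Big(\eta^2+\lambda^{-2}\int\operatorname{mse}\,d\nu\Big).\qquad\square$$

**Theorem 2.1** *Let $0<p<2$ and $\sigma>1/p-1/2$. For all $1\le m\le n$ and $B\ge k$,*

$$R(n,m,B)\ge cN_0/n .$$

**Proof.** Let $N$ be the largest level not exceeding $N_0$, and put $f_\theta=1+\sum_{i\le N}\theta_i\phi_{N,i}$. For a small constant $c_1\le1$, we have $f_\theta\in\mathcal F$ and $f_\theta\ge\frac12$ whenever

$$\max_i|\theta_i|\le c_1A_0,\qquad\sum_i|\theta_i|^p\le2c_1^pN_0^{-\delta}.\tag{7}$$

If $\lambda_0=n^{-1/2}$, then $N_0=N_*$ and all vectors with entries $\pm c_1n^{-1/2}$ satisfy (7). Assouad's lemma [18, Section 2.7] then gives the classical bound $cN/n$ for all estimates.

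Otherwise apply Lemma 2.3 with $A=c_1A_0$, for which $c_1\lambda_0\le\lambda\le\lambda_0$. Give the $\theta_i$ independent priors $(1-\kappa)\delta_0+\kappa\nu$, where $\delta_0$ is the unit mass at zero and

$$\kappa=\frac{c_1^p}{2n\lambda_0^2}\le\frac12 .$$

By (5), $\mathbf E\sum_i|\theta_i|^p\le N_0\kappa\lambda_0^p=\frac12c_1^pN_0^{-\delta}$. So the event

$$G_i=\Big\{\sum_{l\ne i}|\theta_l|^p\le c_1^pN_0^{-\delta}\Big\}$$

has probability at least $\frac12$. Since $A_0^p\le N_0^{-\delta}$, condition (7) holds on $G_i$ for every $\theta_i\in[-A,A]$. Hence the maximal risk is at least

$$\sum_{i\le N}\mathbf E\,1_{G_i}\Big(\int\hat f\phi_{N,i}-\theta_i\Big)^2 .$$

In the $i$th term, condition on the other coordinates of $\theta$ and on the randomization. On $G_i$ the conditional expectation is $(1-\kappa)\operatorname{mse}(0)+\kappa\int\operatorname{mse}\,d\nu$, which is at least $c/n$ by Lemma 2.3. Sum over $i$ and use $N>2^{-d}N_0$. □

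## 3 The upper bound for $R(n,m,B)$

To attain the bound we replace wavelet thresholding by a polynomial. Let $\phi$ be one of the wavelets and $\theta=\int f\phi$. For a polynomial $g(t)=\sum_jg_jt^j$ of degree at most $m$, and for $m\le s\le n$, put

$$U_s=\sum_jg_j\binom sj^{-1}\sum_{I\subset\{1,\dots,s\},\,|I|=j}\ \prod_{i\in I}\phi(X_i).$$

This is an unbiased estimate of $g(\theta)$, and $U_n$ is the mean of $U_m$ over all subsamples. Writing $\phi(X_i)=\theta+Y_i$ gives the same expression with $Y_i$ in place of $\phi(X_i)$ and $g^{(j)}(\theta)/j!$ in place of $g_j$. Its terms are orthogonal, as in Hoeffding [14]. Since $\operatorname{Var}Y_i\le M$ and $j!\binom sj\ge(s/e)^j$,

$$\operatorname{Var}U_s\le\sum_{j\ge1}\frac{g^{(j)}(\theta)^2}{j!}\Big(\frac{eM}{s}\Big)^j.\tag{8}$$

Draw $q=\lfloor B/k\rfloor$ independent uniform permutations of the sample, and cut $k$ disjoint blocks of size $m$ from each. Let $T_g$ be the mean of $U_m$ over these $qk\le B$ blocks. This is an incomplete U-statistic in the sense of Blom [4]. Given the data, it is a mean of $q$ independent variables with expectation $U_n$. Therefore

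$$\mathbf ET_g=g(\theta),\qquad\operatorname{Var}T_g\le\operatorname{Var}U_n+\frac{\operatorname{Var}U_m}{qk}.\tag{9}$$

**Theorem 3.1** *Let $0<p<2$ and $\sigma>1/p-1/2$. Uniformly in $1\le m\le n$ and $B\ge k$,*

$$R(n,m,B)\asymp N_0/n .$$

**Proof.** Only the upper bound remains. Estimate each coefficient by some $T_g$, using the same blocks throughout. The resulting estimate has the form (3).

On levels $N\le N_0$ take $g(t)=t$. By (9) and $km\ge n/2$, these levels contribute at most $CN_0/n$.

On a level $N>N_0$ take $g$ from Lemma 3.1 below, with

$$A=C_0A_0,\qquad\mu=C_0\lambda_0,\qquad u=(N/N_0)^{\delta/2},\qquad r=\lceil1/\delta\rceil .$$

Only finitely many levels have $g\ne0$. Since $\min(\theta^2,\lambda^2)\le|\theta|^p\lambda^{2-p}$, relations (2) and (5) bound the contribution of the level by

$$C\Big(N^{-\delta}(u\lambda_0)^{2-p}+\frac Nn u^{-4r}\Big)\le C\frac{N_0}{n}\Big[\Big(\frac{N}{N_0}\Big)^{-p\delta/2}+\Big(\frac N{N_0}\Big)^{-1}\Big].$$

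These bounds sum to at most $CN_0/n$. □

**Lemma 3.1** *Let $r\ge1$ be an integer, $A>0$, $\mu\ge\max\{n^{-1/2},A/D(A)\}$, $u\ge1$ and $\lambda=u\mu$. There is a polynomial $g$ of degree at most $m$, equal to zero if $\lambda\ge A$, such that*

$$\mathbf E(T_g-\theta)^2\le C\big(\min(\theta^2,\lambda^2)+u^{-4r}/n\big)$$

*for all densities $f\le M$ with $|\theta|\le A$. Here $C$ depends only on $r$ and $M$.*

**Proof.** Put $c_2=1/(16r\sqrt M)$. If $c_2A<\lambda$, then $g=0$ will do. Otherwise let $\ell$ be the largest odd integer not exceeding $c_2A/\lambda$, and define

$$K(t)=\left(\frac{\sin\big(\ell\arcsin\frac t{2A}\big)}{\ell t/(2A)}\right)^2,\qquad g(t)=t\,(1-K(t))^r.\tag{10}$$

The function $K$ is an even polynomial of degree $2\ell-2$, with $K(0)=1$. Writing $D=D(A)$, the degree of $g$ is at most $J=2r\ell\le D/8$. In particular $J\le m$ and $D>1$, so that $D\le\tilde D(A)$.

On $[-2A,2A]$ we have $0\le K\le\min\{1,(2A/\ell t)^2\}$. This bounds the bias:

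$$|g(t)-t|\le\min\{|t|,\,2\sqrt r\,A/\ell\}\le C\min(|t|,\lambda).\tag{11}$$

For the variance we need derivatives. If $P$ has degree at most $J$ and $|P|\le1$ on $[-2A,2A]$, then

$$|P(t+z)|\le\exp\Big(\frac{J|z|}{\sqrt3\,A}\Big)\qquad(-A\le t\le A,\ z\in\mathbb C).\tag{12}$$

Indeed, the maximum principle bounds the trigonometric polynomial $P(2A\sin w)$ by $e^{J|\operatorname{Im}w|}$. For real $a,b,v$ we also have

$$|\sin(a+ib)-v|^2=(1-v^2)\sinh^2b+(\sin a-v\cosh b)^2,$$

and taking $v=t/(2A)$ gives (12).

Apply (12) to a multiple of $g(t)-t$, and use Cauchy's estimate on the circle of radius $\sqrt3Aj/J$. With $\tau=2J/A$, this yields

$$|g^{(j)}(t)|\le C\tau^{j-1}\qquad(j\ge1,\ |t|\le A).\tag{13}$$

The choice of $c_2$ ensures that $eM\tau^2\le1/(2e\lambda^2)$. For $j\le2r$ we have $g^{(j)}(0)=0$, so the mean value theorem improves (13) at $t=\theta$ by the factor $\min(1,|\theta|/\lambda)$. For $j>2r$ we have $\lambda^{-2(j-1)}\le u^{-4r}\mu^{-2(j-1)}$. Thus (8) gives

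$$s\operatorname{Var}U_s\le C\Big(\min\Big\{1,\frac{\theta^2}{\lambda^2}\Big\}+u^{-4r}\Big)\sum_{i=0}^{J-1}\frac{(2es\mu^2)^{-i}}{i!}.\tag{14}$$

For $s=n$ the sum is at most $e$. For $s=m$ put $x=D/(mA^2)$. Then $(2em\mu^2)^{-1}\le\lfloor D\rfloor x/e$, and by (4) the sum is at most

$$\sum_i\binom{\lfloor D\rfloor}{i}x^i\le(1+x)^D\le e^\beta\le2eq .$$

Insert both bounds in (9), use $km\ge n/2$ and $1/n\le\lambda^2$, and add the square of (11). □

## 4 The best rates for $\bar f_{n,m}$ and $f_{n,m}$

Let $R_U(n,m)$ be the minimax risk among U-statistics of order $m$. Let $R_S(n,m)$ be the minimax risk among means over $k$ disjoint subsamples of size $m$. With $\alpha$ as in the Introduction, $N^{-\delta}A_N^{2-p}=N^{-\alpha}$.

**Theorem 4.1** *Let $0<p<2$ and $\sigma>1/p-1/2$. Uniformly in $1\le m\le n$,*

$$R_U(n,m)\asymp n^{-\frac{2\sigma}{2\sigma+1}}+n^{-\frac{\alpha}{1+\alpha}}m^{-\frac{2-p}{1+\alpha}},$$

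$$R_S(n,m)\asymp\min\Big\{n^{-\frac{\alpha}{1+\alpha}},\ k^{\frac{2-p}{p(2\sigma+1)}}\,n^{-\frac{2\sigma}{2\sigma+1}}\Big\}.$$

**Proof.** Take $B\ge\binom nm$ so large that $D(A_N)=m$ for $1\le N\le n$. Then (5) gives $N_0=\max\{N_*,(nm^{p-2})^{1/(1+\alpha)}\}$. Theorem 2.1 applies to every U-statistic of order $m$, and replacing $T_g$ by $U_n$ in Section 3 does not increase the risk. This proves the first formula.

Now take $B=k$, so that $\beta=1$. The single random permutation in Section 3 can be omitted by exchangeability. From (4), $\tilde D(A)\ge A\sqrt m$. If $A\sqrt m\ge1$, then also $\tilde D(A)\le2A\sqrt m$, because $\log(1+x)\ge x/2$ on $[0,2]$. By monotonicity, $D(A)\asymp\max(1,A\sqrt m)$ for $A\le1$. Hence

$$\lambda_N\asymp\max\{n^{-1/2},\min(A_N,m^{-1/2})\}.$$

With $A_N$ in place of $\lambda_N$, equation (5) has the solution $n^{1/(1+\alpha)}$. With $m^{-1/2}$ it has the solution $N_*(n/m)^{(2-p)/(p(2\sigma+1))}$. Both are at least $N_*$, so $N_0$ has the order of the smaller one. □

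Consider the densities on $[0,1]$ with total variation at most $L$. For the Haar basis they lie in a class $\mathcal F$ with $p=\sigma=1$. They also include the $f_\theta$ satisfying (7), if $c_1$ is small. So our results hold for them, with

$$R_U\asymp n^{-2/3}+(nm)^{-1/2},\qquad R_S\asymp\min\{n^{-1/2},(nm)^{-1/3}\}.$$

At $m=\sqrt n$, disjoint subsamples give only the linear rate $n^{-1/2}$, while the best U-statistic gives $n^{-2/3}$. In this sense symmetrization does improve the rate.

We next determine how many subsamples are needed. Note that $m_*=\sqrt n\,A_{N_*}$.

**Theorem 4.2** *Let $0<p<2$ and $\sigma>1/p-1/2$, and let $m$ and $B\ge k$ depend on $n\to\infty$. Then $R(n,m,B)=O(n^{-2\sigma/(2\sigma+1)})$ if and only if, for some $c>0$ and all large $n$,*

$$m\ge cm_*\qquad\text{and}\qquad1+\log B\ge c\,m_*\log(1+k/m_*).$$

**Proof.** By (5), $(N_0/N_*)^{1+\delta}=(\sqrt n\lambda_0)^{2-p}$. Moreover $\lambda_0\le\lambda_{N_*}\le\lambda_0A_{N_*}/A_0$. So $N_0/N_*$ is bounded exactly when $m_*/D(A_{N_*})$ is bounded. As $m_*\to\infty$, this means that both $m$ and $\tilde D(A_{N_*})$ exceed a constant multiple of $m_*$.

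Let $H(D)$ be the left side of (4) at $A=A_{N_*}$. For $0<c\le1$ we have $c^2H(D)\le H(cD)\le cH(D)$. The condition on $\tilde D$ therefore says that $\beta$ exceeds a constant multiple of

$$H(m_*)=m_*\log\Big(1+\frac{n}{mm_*}\Big)\asymp m_*\log(1+k/m_*).$$

Finally, $H(m_*)\ge\frac12\min(k,m_*)$, so $\log k\le\varepsilon H(m_*)+C_\varepsilon$ for every $\varepsilon>0$. Since $\beta\ge1$, we may replace $\beta$ by $\beta+\log k=1+\log B$. □

**Corollary 4.1** *Under the same assumptions on $p$ and $\sigma$, let $\hat f$ be the mean of any number of estimates $h_b$, each based on a fixed set of $m$ observations. Suppose that $\sup_{\mathcal F}\mathbf E\|h_b\|_2^2\le n^\gamma$ for all $b$, with $\gamma\ge0$ fixed. If $\hat f$ attains the rate $n^{-2\sigma/(2\sigma+1)}$ on $\mathcal F$, then $n/m=O(\log n)$.*

**Proof.** Draw $B=\lceil n^{\gamma+1}\rceil$ of the $h_b$ at random with replacement, and average them. This adds at most $1/n$ to the risk. Theorem 4.2 then gives $\min(k,m_*)=O(\log n)$, and $m_*$ is a positive power of $n$. □

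## 5 The best rate for a monotone density

Bounded monotone densities have the same minimax rate as densities of bounded variation, but they need a much smaller order. Their Haar coefficients are nonnegative, and a polynomial can change faster at the end of an interval than in its middle.

**Theorem 5.1** *For the class of nonincreasing densities on $[0,1]$ bounded by $M>1$, uniformly in $1\le m\le n$,*

$$R_U(n,m)\asymp n^{-2/3}+n^{-1/2}m^{-1}.$$

**Proof.** Put $N_0=\max\{n^{1/3},n^{1/2}/m\}$. The claim is that $R_U\asymp N_0/n$.

*Upper bound.* The Haar coefficients satisfy $\theta_{N,i}\ge0$ and $\sum_i\theta_{N,i}\le MN^{-1/2}$. Put $A=MN_0^{-1/2}$ and $\mu=N_0^{3/2}/n$. Then $\mu\ge n^{-1/2}$ and $A/\mu\le Mm^2$.

For $\lambda=u\mu$ with $u\ge1$, let $\ell$ be the largest odd integer not exceeding $c\sqrt{A/\lambda}$. Take $g=0$ if there is no positive one. Otherwise replace (10) by

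$$K(t)=\frac{\sin^2(\ell\arcsin\sqrt{t/A})}{\ell^2t/A},\qquad g(t)=t\,(1-K(t))^{2r}.$$

This $g$ is a polynomial of degree at most $J=2r\ell$, and its first $2r$ derivatives vanish at zero. On $[0,A]$ it satisfies $|g(t)-t|\le\min(t,2rA/\ell^2)$.

Markov's inequality [11, Chapter 4] states that $\max|P'|\le2J^2A^{-1}\max|P|$ on $[0,A]$ for polynomials of degree at most $J$. Iterating it gives (13) on $[0,A]$, with $\tau=2J^2/A$. For small $c$ we have $J\le m$ and $eM\tau^2\le1/(2e\lambda^2)$. So (14) holds for $s=n$, and $U_n$ satisfies the bound of Lemma 3.1. The summation in Theorem 3.1, with $p=1$, $\delta=\frac12$ and $\mu$ in place of $\lambda_0$, gives $CN_0/n$.

*Lower bound.* The bound $cn^{-2/3}$ holds for all estimates, by Assouad's lemma applied to Lipschitz bumps on a strictly decreasing linear density. So assume $m\le n^{1/6}$. Then $N_0=n^{1/2}/m\ge m^2$. Let $N$ be the largest level not exceeding $N_0$, and put

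$$\chi_l(x)=1\Big\{x\le\frac l{2N}\Big\}-\frac l{2N},\qquad f=1+\sum_{l=0}^{2N}t_l\chi_l .$$

Let the $t_l$ be independent. With probability $\kappa=m^2/(6N_0)$ let $t_l$ be distributed as $c_1\sin^2(\xi/m)$, and otherwise let it be zero. Then $\mathbf E\sum_lt_l\le c_1/2$.

Fix $i\le N$ and put $T=\int\hat f\phi_{N,i}$. We have

$$\phi_{N,i}=\sqrt N\,(2\chi_{2i-1}-\chi_{2i-2}-\chi_{2i}).$$

Condition on all $t_l$ except those with these three indices. With probability at least $\frac12$ their sum is at most $c_1$. In that case, for small $c_1$, the density $f$ is in the class and exceeds $\frac12$ for all possible values of the remaining three.

Let $f_0$ be the density for which all three vanish. Let $P_l(t)$ be the bias of $T$, as an estimate of the coefficient of $\phi_{N,i}$, under $f_0+t\chi_l$. It is a polynomial of degree at most $m$. The coefficient $g_1$ in Lemma 2.1 is linear in the direction $\phi$, so for $\phi=\phi_{N,i}$,

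$$g_1-1=\sqrt N\,\big(2P_{2i-1}'(0)-P_{2i-2}'(0)-P_{2i}'(0)\big).$$

Lemma 2.1 and the second inequality of Lemma 2.2 give

$$1\le C\Big(n\operatorname{Var}_0T+Nm^4\sum_{l=2i-2}^{2i}\mathbf EP_l\big(c_1\sin^2(\xi/m)\big)^2\Big).$$

Under the prior, all three parameters vanish with probability at least $\frac12$. Each is the only nonzero one with probability at least $\kappa/2$. Since $Nm^4\le6\kappa n$, the conditional Bayes risk of $T$ is at least $c/n$. Sum over $i$ as in Theorem 2.1. □

## 6 The best rate at the initial guess

In [1, 2] the data are transformed so that the initial guess $\psi$ becomes the uniform density. One hopes to gain if the guess is right, without losing the minimax rate if it is wrong. This is a constrained risk problem of the kind studied by Brown and Low [5].

Let $\mathcal F$ now be the class (2) with $p=2$ and $\sigma>0$, and let $\psi\equiv1$. Linear estimates attain the minimax rate $\epsilon^2=N_*/n$, where $\epsilon=n^{-\sigma/(2\sigma+1)}$. The order $m$ determines how much can be gained at $\psi$.

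**Theorem 6.1** *For every sufficiently large constant $\Lambda$ there is $c_\Lambda>0$ with the following property. Let $1\le m\le c_\Lambda/\epsilon$. Among U-statistics of order $m$ whose maximal risk on $\mathcal F$ is at most $\Lambda\epsilon^2$, the infimum of the risk at $\psi$ is of order $m^{-1/\sigma}\epsilon^2$. The implicit constants may depend on $\Lambda$.*

**Proof.** Put $N_1=(m\epsilon)^{-1/\sigma}$, so that $N_1/n=m^{-1/\sigma}\epsilon^2$. Taking $c_\Lambda\le1$ ensures $1\le N_1\le N_*$.

*Lower bound.* Let $N$ be the largest level with $a=c_1N^{-\sigma}\ge2m\sqrt\Lambda\,\epsilon$. It exists if $c_\Lambda$ is small, and $N\asymp N_1$. A Hadamard matrix gives $N$ orthonormal functions $\phi=N^{-1/2}\sum_{i\le N}\pm\phi_{N,i}$, uniformly bounded by (1). For small $c_1$, each satisfies $1+t\phi\in\mathcal F$ for $|t|\le a$.

On this interval the bias $P(t)$ of $\int\hat f\phi$ is a polynomial of degree at most $m$, bounded by $\sqrt\Lambda\,\epsilon$. Bernstein's inequality $|P'(0)|\le ma^{-1}\max|P|$ [11, Chapter 4] gives $g_1\ge\frac12$. By Lemma 2.1, the risk at $\psi$ is at least $N/(8n)$.

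*Upper bound.* Use empirical coefficients on levels $N\le N_1$, and zero on levels $N>N_*$. On a level in between, the vector $\theta$ of coefficients has Euclidean norm at most $A=LN^{-\sigma}$. Put

$$\lambda=\epsilon\max\{(N/N_1)^{-\sigma},N_*^{-1/8}\}.$$

Then $A/\lambda\le Lm$, and the sum of $\lambda^2$ over these levels is at most $C\epsilon^2$.

If $A<4L\lambda$, estimate $\theta$ by zero. Otherwise take $K$ from (10), with $\ell$ the largest odd integer not exceeding $A/(4L\lambda)$. Put

$$W=1-(1-K)^2,\qquad G(\theta)=\theta\,(1-W(|\theta|)).$$

Since $W$ is even, $G$ is a polynomial map of degree at most $4\ell\le m$. Estimate it by its unbiased U-statistic $U$.

The covariance matrix of $(\phi_{N,i}(X_1))_i$ is at most $M$ times the identity. Hence (8) holds with $g^{(j)}(\theta)^2$ replaced by the sum of squares of all entries of the $j$th derivative tensor of $G$. Let $Z$ have independent centred circular complex Gaussian entries with $\mathbf E|Z_i|^2=eM/n$. Distinct monomials in $Z$ are orthogonal, and $\mathbf E|Z_i|^{2j}=j!(eM/n)^j$. So Taylor expansion turns this bound into

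$$\mathbf E|U-\theta|^2\le\mathbf E|G(\theta+Z)-\theta|^2 .$$

Rotate so that $\theta$ lies on the positive first axis. Then $G(\theta+Z)=(\theta+Z)(1-W(\zeta))$, where $\zeta^2=(|\theta|+Z_1)^2+\sum_{i\ge2}Z_i^2$. One of the two roots satisfies

$$\Delta:=\big|\zeta-|\theta|\big|\le|Z_1|+\Big|\sum_{i\ge2}Z_i^2\Big|^{1/2}.$$

The $Z_i^2$ are independent, centred and subexponential. Thus $\Delta/\Delta_0$ has uniformly sub-Gaussian tails, where $\Delta_0=N^{1/4}n^{-1/2}\le N_*^{-1/8}\lambda$.

On $[-2A,2A]$ the polynomials $W$, $tW/\lambda$ and $(\lambda/t)^4(1-W)$ are bounded by a constant. For the second this is (11). For the third it follows from $1-K(t)\le C(\ell t/A)^2$, which holds because $\sin(\ell x)/(\ell\sin x)$ is a mean of cosines of frequency below $\ell$. Applying (12) to these three polynomials gives

$$|G(\theta+Z)-\theta|\le C(|Z|+\Delta+\lambda)\,e^{C\Delta/\lambda},$$

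and, when $\theta=0$,

$$|G(Z)|\le C|Z|\,(\Delta/\lambda)^4e^{C\Delta/\lambda}.$$

So the level contributes at most $C(N/n+\lambda^2)$ in general, and at most $CN/(nN_*)$ at $\psi$. Summing over all levels, the maximal risk is at most $C\epsilon^2$ and the risk at $\psi$ is at most $CN_1/n$. □

**Remark.** The estimates constructed here depend on the parameters of the class and need not be nonnegative. A final $L_2$ projection onto the set of densities does not increase their risk. The U-statistics of Sections 4 and 5 can be evaluated without listing the subsamples: each $U_n$ is a combination of elementary symmetric polynomials and takes $O(nm)$ arithmetic operations.
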